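# Optimal quantization and Sliced Inverse Regression without the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sliced inverse regression (SIR) when the $d$-dimensional Gaussian covariate is replaced by its optimal quantizer with $N$ points. The known error bound has rate $N^{-1/d}$ and is informative only when $N$ is superexponential in $d$. We prove that, when $N$ is polynomial in $d$, the rate is $N^{-1/2+o(1)}$. For every optimal grid, $d^{2+\delta}$ points recover every index direction, and $d^{1+\delta}$ points recover all but a vanishing fraction of directions. The exponent $1$ is optimal. The proof rests on a structure theorem for optimal Gaussian grids: their low-order moments are rotation invariant up to the Monte Carlo error. A forecasting bound with the same rate follows.

## 1 Introduction

A regression of a real response $Y$ on a vector $X\in\mathbf R^d$ is tractable in high dimension when $Y$ depends on few linear combinations of $X$. The basic example is the single index model
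$$Y=f(\beta'X,\epsilon),\tag{1}$$
where the link $f$ and the direction $\beta$ are unknown and $\epsilon$ is independent of $X$. SIR (Duan and Li, 1991; Li, 1991) cuts the range of $Y$ into slices. If $\hat Y$ is the slice label and $X$ is standard Gaussian, the matrix $\mathrm{Var}(\mathbf E[X|\hat Y])$ is a multiple of $\beta\beta'$.

Azaïs, Gégout-Petit and Saracco (2012) proposed to replace $X$ by its projection $\hat X^N$ on an optimal grid of $N$ points. They estimate $\beta$ by a principal eigenvector $\beta_N$ of
$$\hat\Gamma_N=\mathrm{Var}\big(\mathbf E[\hat X^N|\hat Y]\big).$$
Their bound on $|\beta_N-\beta|$ is proportional to the quantization error. For Gaussian $X$ it has order $d^2N^{-1/d}$, so it requires about $d^{2d}$ points. Later regression methods based on quantization have the same rate in $N$ (Charlier et al., 2015). Yet the simulations of Azaïs et al. come close to ordinary SIR with $d=10$ and $N=200$, where $N^{-1/d}\approx0.59$. How many quantizers does the method really need?

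We show that about $d$ suffice for a typical direction, and about $d^2$ for all directions. With so few points, $\hat X^N$ retains only a fraction $2\log N/d$ of the variance of $X$, so it does not approximate $X$. The method works because an optimal grid shares this small fraction equally among all directions. This is a fine property of the optimum: confining a grid to half of the coordinates ruins SIR, but raises Shannon's lower bound on the distortion, which is close to $d$, by only about $2(\log N)^2/d$.

Earlier results on the shape of quantizers concern other settings. Tarpey et al. (1995) identify the span of an optimal grid of an elliptical law, which gives no information for identity covariance. Zamir and Feder (1996) show that optimal *lattice* quantizers have white error. Weissman and Ordentlich (2005) describe coordinate averages of good codes of exponential size. Kipnis and Reeves (2021) study estimation from *random* spherical codes. Exact optimal grids are hard to identify even for three points (Gou and Long, 2026). The closest work in method is that of Hoehner and Kur (2025), who use Šidák's inequality to compare antipodal and random coverings by caps, up to an error $o(1)$. We need a comparison with error $N^{-1+o(1)}$ and with a stability term.

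Section 2 states the structure theorem for optimal grids. Section 3 treats the estimation of $\beta$, and Section 4 the forecasting of $Y$. The proofs are gathered in the Appendix.

## 2 About optimal quantization in high dimension

### 2.1 Optimal grids for a Gaussian vector

An $N$-grid is optimal if the nearest-point projection $\hat X^N$ of $X$ on it minimizes the distortion $\mathbf E|X-\hat X^N|^2$. Optimal grids exist and are stationary (Graf and Luschgy, 2000):
$$\mathbf E[X|\hat X^N]=\hat X^N .\tag{2}$$
We work with a standardized covariate and a grid of polynomial size:

$(\mathcal A_1)$ $X\sim\mathcal N(0,I_d)$, and $\hat X^N$ is its projection on any optimal $N$-grid.

$(\mathcal A_2)$ $2\le d\le N\le d^\kappa$ for a fixed integer $\kappa$.

Put $c_N=\mathbf E|\hat X^N|^2/d$. We write $\|\cdot\|_F$ for the Frobenius norm and $d\beta$ for the uniform probability on the unit sphere.

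### 2.2 Approximate rotation invariance

A finite grid breaks the rotational symmetry of the Gaussian law. The first theorem says that, for an optimal grid, polynomials of bounded degree barely detect this.

**Theorem 1.** *Assume $(\mathcal A_{1\to2})$, and fix $\delta>0$ and $n_0\ge2$. There is $C=C(\kappa,\delta,n_0)$ such that every polynomial $P$ of degree at most $n_0$ with mean zero on each centered sphere satisfies*
$$\big|\mathbf E\big[\,|X-\hat X^N|^2P(X)\big]\big|\le C\,N^{-1/2+\delta}\,\|P(X)\|_2 .$$
*In particular,*
$$\big\|\mathrm{Var}(\hat X^N)-c_NI_d\big\|_F\le C\,N^{-1/2+\delta}.$$
*Moreover $c_N\sim 2\log N/d$ as $d\to\infty$.*

Thus all eigenvalues of $\mathrm{Var}(\hat X^N)$ are equivalent to $2\log N/d$ once $N\ge d^{a}$ with $a>2$. The proof is in Appendix A.1.

## 3 Estimation of the direction of $\beta$

SIR relies on the fact that $\mathbf E[X|\beta'X]$ is collinear with $\beta$. Hall and Li (1993) showed that this holds approximately, in most directions, for many high-dimensional laws. We need the corresponding property of $\mathbf E[\hat X^N|\beta'X]$, with an error small compared with $c_N$.

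**Theorem 2.** *Assume $(\mathcal A_{1\to2})$ and fix $\delta>0$. There are a constant $C=C(\kappa,\delta)$ and a function $e_N$ on the unit sphere with*
$$\sup_\beta e_N(\beta)\le CN^{-1/2+\delta},\qquad \Big(\int e_N^2\,d\beta\Big)^{1/2}\le Cd^{-1/2}N^{-1/2+\delta},$$
*such that, for every unit vector $\beta$ and every measurable $g:\mathbf R\to[-1,1]$,*
$$\mathbf E[\hat X^Ng(\beta'X)]=\big(c_N\,\mathbf E[\beta'X\,g(\beta'X)]+\xi\big)\beta+\zeta,\qquad |\xi|\le \frac2d,\quad|\zeta|\le e_N(\beta).$$

The proof is in Appendix A.2. To apply the theorem we exclude the models for which SIR itself fails:

$(\mathcal A_3)$ $|\beta|=1$ and, for a fixed $\tau>0$, each slice has probability at least $\tau$ and $\mathrm{Var}(\mathbf E[\beta'X|\hat Y])\ge\tau$.

No regularity of $f$ is required. Let $\beta_N$ be any unit principal eigenvector of $\hat\Gamma_N$, with its sign chosen so that $\beta_N'\beta\ge0$.

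**Theorem 3.** *Assume $(\mathcal A_{1\to3})$ and fix $\delta>0$. There is $C=C(\kappa,\delta,\tau)$ such that*
$$\sup_\beta|\beta_N-\beta|\le C\,N^\delta\frac{d}{\sqrt N},\qquad\Big(\int|\beta_N-\beta|^2d\beta\Big)^{1/2}\le C\,N^{\delta}\sqrt{\frac dN}.$$

The proof is in Appendix A.3. A rotated optimal grid is optimal, so the second bound also holds for each fixed $\beta$, on average over a uniformly random orientation of the grid.

The threshold $N=d^{1+o(1)}$ cannot be lowered. Whenever $\hat\Gamma_N\ne0$, the vector $\beta_N$ lies in the span of the grid. The mean squared distance from $\beta$ to that span is at least $1-N/d$.

## 4 Forecasting method

Following Azaïs et al. (2012), quantize $\beta_N'X$ and $Y$ optimally with $m$ points each, and forecast $Y$ by the law of $\hat Y^m$ given $\widehat{\beta_N'X}^m$. Assume:

$(\mathcal A_4)$ $Y\in\mathbf L^{3}$, and $\|f(u,\epsilon)-f(v,\epsilon)\|_2\le[f]_{Lip}|u-v|$ for all real $u,v$.

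**Theorem 4.** *Under $(\mathcal A_{1\to4})$, for every $\delta>0$ and every Lipschitz function $\phi$,*
$$\Big\|\mathbf E[\phi(Y)|X]-\mathbf E\big[\phi(\hat Y^m)\big|\widehat{\beta_N'X}^m\big]\Big\|_2\le C[\phi]_{Lip}\Big(N^\delta\frac d{\sqrt N}+\frac1m\Big),$$
*where $C$ depends only on $\kappa,\delta,\tau,[f]_{Lip}$ and $\|Y\|_3$. In quadratic mean over $\beta$, the factor $d$ can be replaced by $\sqrt d$.*

The proof is in Appendix A.4.

## 5 Concluding remarks

The quantization error suffers from the curse of dimensionality, but the direction computed from an optimal quantizer does not. Exact optimality is not essential: the proofs apply to any stationary grid whose distortion is within $1/N$ of the minimum.

Like those of Azaïs et al., our results concern the population matrix $\hat\Gamma_N$. Our constants are large, so the theorems describe the growth in $d$ and give no numerical guarantee for $d=10$. We have not treated non-Gaussian covariates or grids of superpolynomial size. We also do not know whether $d^{1+\delta}$ points suffice for every direction.

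## Appendix A. Proofs

Bounded values of $d$ are absorbed in the constants, so let $d\to\infty$ and put $L=\log N$. We write $a\preceq a'$, or $a=O^*(a')$, when $|a|\le N^{o(1)}a'$. The $o(1)$ and the constants $c,C$ depend only on the fixed parameters.

A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All our integrands have $\mathbf L^{3/2}$-norm at most a power of $N$. We may therefore discard such complements, and we omit negligible terms.

We use Gaussian hypercontractivity (Janson, 1997). It implies that a polynomial $P$ of bounded degree, and the Euclidean norms of all its derivatives, are $O^*(\|P\|_2)$ at $X$ w.o.p. By Taylor's formula, the same bound then holds for $P$ on the ball of radius $3L$ around $X$.

Set
$$\sigma=N^{-1/(40\kappa)},\qquad\eta=N^{-\alpha},\qquad\rho_0=L^{-2/3},$$
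where $\alpha>0$ is a constant so small that $\eta^{2\kappa+1}\ge\max(\sigma,N^{-\delta})$. Fix an integer $r\ge\max(n_0,12/\alpha)$, and let $k=2r+3$, which is odd.

### A.1 Proof of Theorem 1

We express the distortion through the probability of avoiding a family of half-spaces. We then replace their indicators by polynomials. Nearly orthogonal half-spaces hardly feel this replacement (Lemma 7), and the others respond with a favorable sign (Lemma 8). For polynomials, strict convexity shows that any departure from rotation invariance increases the distortion.

**Reduction to half-spaces.** Let $a_1,\dots,a_N$ be the grid, $s_i(x)=a_i'x-|a_i|^2/2$ and $M=\max_is_i(X)$. Then
$$|X-\hat X^N|^2=|X|^2-2M,\qquad\hat X^N=\nabla M .$$
The grid maximizes $\mathbf EM$, and $2\mathbf EM=dc_N$ by (2). Since $\mathbf Ee^{s_i(X)}=1$, we have $\mathbf EM\le L$. A grid of independent $\mathcal N(0,(2L/d)I_d)$ points shows that $\mathbf EM\ge(1-o(1))L$, because $L=o(d)$ and the maximum of $N$ independent standard normal variables has mean $(1+o(1))\sqrt{2L}$. Hence $c_N\sim2L/d$.

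Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. For $y>0$ and $a_i\neq0$ put
$$u_i=\frac{a_i}{|a_i|},\quad t_i=\frac y{|a_i|}+\frac{|a_i|}2,\quad H_i(y)=\{s_i(X)>y\}=\{u_i'X>t_i\},\quad q_i(y)=\bar\Phi(t_i).$$
Then $q_i(y)\le e^{-y}$ and $-\partial_y\log q_i(y)\ge1/2$. Let $I=\{i:\sqrt L/10\le|a_i|\le10\sqrt L\}$. For $i\notin I$ and $y\ge L/2$ we have $\mathbf P(s_i(X)>y)\le N^{-12}$. From now on all indices belong to $I$.

Let $\lambda(y)=\sum_iq_i(y)$. If $y\ge L/2$ and $\lambda(y)\le L^2$, the union bound gives $\mathbf EM\le y+O(\log L)$. So there is $y_0=(1-o(1))L$ with $\lambda(y_0)=L^2$. Put
$$W=[y_0,4L],\qquad W_*=\{y:1\le\lambda(y)\le2\},\qquad q_i=q_i(y_0),\qquad H_i^-=H_i(y_0-L^{0.9}).$$
On $[y_0-L^{0.9},4L]$ we have $t_i\asymp\sqrt L$ and $-\partial_y\log q_i(y)\le C$. Consequently $N^{-C}\le q_i(y)\preceq q_i\preceq1/N$ there. The interval $W_*$ has length at least $c$, and $q_i\preceq q_i(y)$ on it. We usually omit $y\in W$ from the notation, except in $q_i(y)$.

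For $J\subset I$ let $K_J=\bigcap_{j\in J}H_j^c$, and let $K=K_I$. The variable $\bar M=4L-\int_W1_K\,dy$ is $\max_{i\in I}s_i(X)$ clipped to $W$. The tail bounds above give
$$\big\|M-\bar M+(y_0-M)_+\big\|_1\le N^{-2}.\tag{3}$$

Write $\rho_{ij}=u_i'u_j$. Consider a bounded number of indices whose pairwise correlations are at most $\rho_0$ in absolute value. The joint density of the corresponding $u_j'X$ is at most $C\prod_j\exp(-(1-C\rho_0)x_j^2/2)$. Hence, for $w\le1$,
$$\mathbf P\Big(\bigcap_jH_j^-\Big)\preceq\prod_jq_j,\qquad\mathbf P\big(|u_j'X-t_j|\le w\text{ for all these }j\big)\preceq\prod_j(wq_j).\tag{4}$$

**Polynomial approximation.** Let $h_n$ be the orthonormal Hermite polynomials, so that $\mathbf E[h_n(u'X)h_n(v'X)]=(u'v)^n$ for unit vectors $u,v$. The projection of $1_{H_i}$ on the polynomials of degree at most $k$ is
$$Q_i=\sum_{n=0}^kb_{i,n}h_n(u_i'X),\qquad b_{i,n}=(1+o(1))\,q_i(y)\,t_i^n/\sqrt{n!}\,.$$
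Put $R_i=1_{H_i}-Q_i$, $\Lambda_J=\sum_{j\in J}Q_j$, $\Lambda=\Lambda_I$ and $\nu=\sum_i1_{H_i}$. We have $Q_i\preceq q_i$ w.o.p. and $\|R_i\|_1\preceq q_i$.

Write $F^\circ=\mathbf E[F\mid|X|]$. This is the average of $F$ over rotations, so it preserves each Hermite degree. The quantity $\|h_n(u'X)^\circ\|_2^2=\int(u'\beta)^nd\beta$ vanishes for odd $n$, decreases along even $n$, and is at most $(n/d)^{n/2}$. Therefore
$$\|\Lambda^\circ-\lambda\|_2\preceq d^{-1/2},\qquad\|\nu^\circ-\Lambda^\circ\|_2\le N^{-4}.\tag{5}$$

Now rotate the points $a_i$ independently and uniformly, and let $M^{\rm rot}$ be the new maximum. Then $\mathbf P(M^{\rm rot}\le y)\le\mathbf Ee^{-\nu^\circ}$. At $y=y_0$ this is $O(N^{-8})$ by (5), so $\mathbf E(y_0-M^{\rm rot})_+\le N^{-2}$. Optimality gives $\mathbf EM\ge\mathbf EM^{\rm rot}$. With (3) we obtain
$$\mathbf E(y_0-M)_++\int_W\big(\mathbf P(K)-\mathbf Ee^{-\nu^\circ}\big)dy\le2N^{-2}.\tag{6}$$

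**A first, rough estimate.** The next lemma is a one-sided version of the inequality of Šidák (1967). Replacing symmetry by centering is an idea of Szarek and Werner (1999) and Nakamura and Tsuji (2025). See also Mulgund (2026) for one-sided comparisons of Gaussian maxima.

**Lemma 5.** *Let $\gamma$ be the standard Gaussian measure. Finitely many open half-spaces of measures $p_i$ leave uncovered a set of measure at least $e^{-\sum p_i}-C\sum p_i^{3/2}$, where $C$ is absolute.*

*Proof.* We may assume that every $p_i$ is below a small absolute constant. For a closed convex neighborhood $U$ of $0$, let $\Gamma(U)=\min_\theta\int_Ue^{\theta'x}d\gamma$. Then $\Gamma(U)\le\gamma(U)$ and $\Gamma(\mathbf R^d)=1$. It suffices to show that removing $H=\{u'x>t\}$, of small measure $p$, multiplies $\Gamma$ by at least $1-p-Cp^{3/2}$.

Let $\pi$ be the probability proportional to $1_Ue^{\theta'x}\gamma$ at the minimizing $\theta$. It is centered. By Prékopa's theorem, the law of $u'x$ under $\pi$ has a log-concave density with respect to the law of $Z\sim\mathcal N(0,1)$. It is thus the law of $\Theta(Z)$ for a nondecreasing 1-Lipschitz map $\Theta$ (Caffarelli, 2000). Centering gives
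$$\Theta(s)=\mathbf E[\Theta(s)-\Theta(Z)]\le\mathbf E(s-Z)_+=s+\mathbf E(Z-s)_+.$$
At $s=t-p$ the right side is at most $t$. So $\tilde p:=\pi(H)\le\bar\Phi(t-p)\le p+p^{3/2}$.

Let $\ell$ be a linear form and $s=\int|\ell|d\pi$. Log-concavity gives $\|\ell\|_{\mathbf L^4(\pi)}\le Cs$ (Borell, 1974), and centering gives $\int\ell_+^2d\pi\ge s^2/4$. From $e^\ell\ge1+\ell+\ell_+^2/2$ and Hölder's inequality,
$$\int_{H^c}e^\ell d\pi\ge1-\tilde p-Cs\tilde p^{3/4}+\frac{s^2}8-Cs^2\tilde p^{1/2}\ge1-\tilde p-C'\tilde p^{3/2}.$$
The minimum of the left side over $\ell$ is $\Gamma(U\setminus H)/\Gamma(U)$. $\square$

**Lemma 6.** *For every unit vector $v$, $\sum_iq_i(u_i'v)^2\preceq\sigma^4$.*

*Proof.* Write $X=(X_0+G)/\sqrt2$ with independent standard Gaussian vectors. Let $p_i=\mathbf P(H_i|X_0)$ and $S=\sum p_i$. Hypercontractivity gives $\|p_i\|_{3/2}\le\|1_{H_i}\|_{5/4}$, so $\sum\mathbf Ep_i^{3/2}\preceq N^{-1/5}\le\sigma^8$. Lemma 5, applied given $X_0$, yields $\mathbf P(K)\ge\mathbf Ee^{-S}-O^*(\sigma^8)$. By (5), $\mathbf Ee^{-\nu^\circ}\le e^{-\lambda}+O^*(1/d)$. Thus (6) gives
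$$\int_W(\mathbf Ee^{-S}-e^{-\lambda})\,dy\preceq\sigma^8 .$$
The integrand is nonnegative, so it is $O^*(\sigma^8)$ at some $y\in W_*$. Since $e^{-x}-1+x\ge c\min(x^2,|x|)$, at this level $\mathbf E|S-\lambda|\preceq\sigma^4$. Finally,
$$\tfrac12\sum_it_i\varphi(t_i)(u_i'v)^2=\mathbf E\big[(S-\lambda)((v'X_0)^2-1)\big]\preceq\sigma^4.\qquad\square$$

By Cauchy–Schwarz, $\sum_jq_j|\rho_{ij}|\preceq\sigma^2$. Hence each $\Lambda_J$ has variance $O^*(\sigma^2)$, and
$$\Lambda_J=\mathbf E\Lambda_J+O^*(\sigma)\quad\text{w.o.p.}\tag{7}$$

We measure the clustering of the grid by
$$V=\sum_{i,j}q_iq_j\rho_{ij}^{2\kappa},\qquad B_i=\mathbf P\Big(H_i^-\cap\bigcup_{j\ne i,\ |\rho_{ij}|>\rho_0}H_j^-\Big),\qquad B=\sum_iB_i.$$
Let $\mathcal N_i=\{j:|\rho_{ij}|>\eta\}$, which contains $i$, and $\mu_i=\sum_{j\in\mathcal N_i}q_j$. Then
$$\mu_i\preceq\sigma^2,\qquad\sum_iq_i\mu_i\le\eta^{-2\kappa}V\le\eta V/\sigma.\tag{8}$$

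**Interpolation.** For $p\in[0,1]$ put $\chi_{p,J}=\exp(-(1-p)\max(\Lambda_J,-1))$ and $\chi_p=\chi_{p,I}$. By (7), the truncation is inactive w.o.p. The function $\chi_p\prod_j(1-p1_{H_j})$ goes from $\chi_0$ to $1_K$. Its derivative in $p$ is, w.o.p.,
$$-\chi_p\sum_i(R_i+pQ_i1_{H_i})\prod_{j\ne i}(1-p1_{H_j}).$$
Since $\sum q_i^2\preceq1/N$, every polynomial $P$ of bounded degree with $\|P\|_2\le1$ satisfies
$$\mathbf E[P1_K]-\mathbf E[P\chi_0]=-\int_0^1\sum_i\mathbf E[PR_i\chi_p1_{K_T}]\,dp+O^*(1/N).\tag{9}$$
In the $i$-th term, $T$ is a random set, independent of $X$, containing each $j\ne i$ independently with probability $p$.

**Lemma 7.** *Let $u$ be a unit vector, $J'\subset J\subset\{j:|u'u_j|\le\eta\}$ and $p\in[0,1]$. Let $P$ be a polynomial of degree at most $r+2$ with $\|P\|_2\le1$. For each $y\in W$, let $R$ be a function of $u'X$, orthogonal to the polynomials of degree at most $r+\deg P$, with $\|R\|_2\le1$ and $\|R\|_1\le\theta$. Then*
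$$\int_W\big|\mathbf E[RP\chi_{p,J}1_{K_{J'}}]\big|\,dy\preceq\theta\,(\sqrt\eta\,B+N^{-3}).$$

*Proof.* Write $X=X^\perp+Zu$ and $X^\perp=X_0+\sqrt\eta\,G$. Here $X_0$ and $G$ are independent centered Gaussian vectors in $u^\perp$, with covariances $(1-\eta)\mathrm{Id}$ and $\mathrm{Id}$. W.o.p., $|u_j'(X-X_0)|\le w:=2L\sqrt\eta$ for all $j\in J$. Define
$$J_0=\{j\in J':|u_j'X_0-t_j|\le w\},\qquad\Omega_0=\{u_j'X_0\le t_j+w\text{ for all }j\in J'\}.$$
Both depend only on $X_0$ and $y$, and $1_{K_{J'}}=1_{\Omega_0}1_{K_{J_0}}$ w.o.p. Call $J_0$ *regular* if it has at most $r$ elements and $|\rho_{jl}|\le\rho_0$ for all distinct $j,l\in J_0$.

*Irregular case.* W.o.p., one of two things then happens.

- Some $r+1$ indices with pairwise correlations at most $\rho_0$ in absolute value satisfy $|u_j'X-t_j|\le2w$. By (4), this has probability $O^*(\eta^{r/2})=O^*(N^{-6})$.
- Some $H_j^-\cap H_l^-$ occurs with $j\neq l$ and $|\rho_{jl}|>\rho_0$. This event does not depend on $y$ and has probability at most $B$.

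Moreover, $\Omega_0\cap\{J_0\ne\emptyset\}$ forces $y$ to lie within $10\sqrt L\,w$ of $\max_{j\in J'}s_j(X_0)$. Hence
$$\int_W\mathbf P(\Omega_0,\ J_0\text{ irregular})\,dy\preceq\sqrt\eta\,B+N^{-6}.$$
Since $R$ is independent of $X_0$ and $P\chi_{p,J}\preceq1$ w.o.p., this case contributes at most the stated bound.

*Regular case.* The projections on $u^\perp$ of the $u_j$, $j\in J_0$, have Gram matrix $\mathrm{Id}+o(1)$. So there is $v=v(X_0,y)\in u^\perp$ with $|v|\le C\eta$ and $u_j'v=u_j'u$ for all $j\in J_0$. Substitute $G-Zv/\sqrt\eta$ for $G$. Then $X$ becomes $X^\perp+Z(u-v)$, and the indicator of $K_{J_0}$ no longer depends on $Z$. Apart from $R$, the factors that depend on $Z$ are $P(X^\perp+Z(u-v))$ and $\Psi(Z)$, where
$$\Psi(z)=\chi_{p,J}\big(X^\perp+z(u-v)\big)\exp\Big(\frac{z\,v'G}{\sqrt\eta}-\frac{z^2|v|^2}{2\eta}\Big).$$

W.o.p. we have $|v'G|\le L|v|$, $|u_j'X^\perp|\le L$ for all $j$, and $\Lambda_J(X^\perp)\ge-1/2$. The last bound follows from (7), since $\Lambda_J(X)-\Lambda_J(X^\perp)\preceq\eta$ w.o.p. Also $|u_j'(u-v)|\le C\eta$ for $j\in J$. Hence $\Lambda_J(X^\perp+z(u-v))$ varies by $o(1)$ on the complex disc $|z|\le\eta^{-1/3}$, and $\Psi$ extends to a holomorphic function bounded by $C$ on that disc.

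By Cauchy's estimates, on $[-L,L]$ the function $\Psi$ differs from its Taylor polynomial of degree $r$ by at most $C(L\eta^{1/3})^r\preceq N^{-4}$. The product of this polynomial with $P(X^\perp+z(u-v))$ is orthogonal to $R$. So the regular case contributes $O^*(\theta N^{-4})$. $\square$

**Correlated half-spaces.** We use a coupling of the kind familiar in Poisson approximation (Barbour et al., 1992). Fix $i$ and $y$, and let $Z=u_i'X$. Define $D\ge0$ by $\bar\Phi(Z+D)=q_i(y)\bar\Phi(Z)$. Then $X^i=X+Du_i$ has the law of $X$ given $H_i$. Since $q_i(y)\ge N^{-C}$, statements that hold w.o.p. for $X$ also do for $X^i$. When $|Z|\le L^{0.6}$, hence w.o.p., Gaussian tail estimates give $L^{1/3}\le D\le L$.

For $j\ne i$ put
$$H_j^i=\{u_j'X+\min(\rho_{ij},\rho_0)D>t_j\}.$$
This event is contained in $\{X^i\in H_j\}$, with equality if $\rho_{ij}\le\rho_0$. It is also contained in $H_j^-$ w.o.p., because $\rho_0D\le L^{1/3}$. For $T\subset I\setminus\{i\}$ define
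$$G_i=q_i(y)\,\mathbf E\Big[\chi_p(X^i)\,1_{\{X^i\notin K_T\}}\prod_{j\in T}(1-1_{H_j^i})\Big]\ \ge0 .$$

**Lemma 8.** *Let $J=I\setminus\mathcal N_i$. For all $y\in W$, $p\in[0,1]$ and $T\subset I\setminus\{i\}$,*
$$\mathbf E[R_i\chi_p1_{K_T}]\le\mathbf E[R_i\chi_{p,J}1_{K_{T\cap J}}]-G_i+O^*(\varepsilon_i),\qquad\varepsilon_i=q_i\sum_{j\in\mathcal N_i}(B_j+\sigma q_j).$$

*Proof.* (i) We first show that, for $j\ne i$,
$$q_i(y)\,\mathbf P(H_j^i)\ge\mathbf E[Q_i1_{H_j}]=\sum_{n=0}^kb_{i,n}b_{j,n}\rho_{ij}^n.\tag{10}$$
This is a polynomial minorant, as in linear programming bounds for energy (Cohn and Kumar, 2007). The right side is the Taylor polynomial of degree $k$ of $\mathbf P(H_i\cap H_j)$ as a function of the correlation $\rho$. Its $n$-th term is $(1+o(1))q_i(y)q_j(y)(\rho_{ij}t_it_j)^n/n!$.

- If $\rho_{ij}<-\rho_0$, the last term dominates. It is negative because $k$ is odd.
- If $\rho_{ij}>\rho_0$, then $\mathbf P(H_j^i)\ge\frac12\bar\Phi(t_j-L^{-1/3})\ge q_j(y)e^{cL^{1/6}}$. The right side of (10) is at most $CL^kq_i(y)q_j(y)$.
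- If $|\rho_{ij}|\le\rho_0$, the left side is $\mathbf P(H_i\cap H_j)$. Its derivative in $\rho$ is the bivariate normal density $\varphi_\rho(t_i,t_j)$. For $|\rho|\le\rho_0$ we have $\partial_\rho\log\varphi_\rho\sim t_it_j$, and the higher derivatives of $\log\varphi_\rho$ are $O(L)$. So $\partial_\rho^k\varphi_\rho\sim(t_it_j)^k\varphi_\rho>0$. The Taylor remainder has even order $k+1$ and is therefore nonnegative.

(ii) We now remove the half-spaces indexed by $\mathcal N_i$. Let $(A_l)$ be either of the families $(H_l)$ and $(H_l^i)$. Telescoping gives
$$\prod_{l\in T}(1-1_{A_l})=\prod_{l\in T\cap J}(1-1_{A_l})-\sum_{j\in T\cap\mathcal N_i}1_{A_j}\prod_{l\in T_j}(1-1_{A_l}),$$
where $T\cap J\subset T_j\subset T\setminus\{j\}$.

Fix $j$ in this sum. Let $E$ be the span of $u_i$ and $u_j$, and let $X^\perp$ be the projection of $X$ on $E^\perp$. Let $F$ be the set of $l$ such that the projection of $u_l$ on $E$ has norm at most $\sigma$. Then $F\subset J$, and $\sum_{l\notin F}q_l\preceq\sigma^2$ by Lemma 6. The event
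$$K^\perp=\{u_l'X^\perp\le t_l\text{ for all }l\in T\cap F\}$$
is independent of $(1_{A_j},Q_i)$.

W.o.p., the product over $T_j$ equals $1_{K^\perp}$ except in two situations. In the first, $H_l^-$ occurs for some $l\notin F$, $l\ne j$. By (4), its intersection with $H_j^-$ has probability at most $B_j+O^*(\sigma^2q_j)$. In the second, $|u_l'X^\perp-t_l|\le2L\sigma$ for some $l\in F$. This is independent of $H_j^-$ and has probability $O^*(\sigma)$. The same comparison, without intersecting with $H_j^-$, gives $\mathbf P(K^\perp)=\mathbf P(K_T)+O^*(\sigma)$.

By (7), both $\chi_p(X)$ and $\chi_p(X^i)$ equal $e^{-(1-p)\lambda}+O^*(\sigma)$ w.o.p. With $\omega=e^{-(1-p)\lambda}\mathbf P(K_T)$, the two choices of $(A_l)$ therefore give
$$\mathbf E[1_{H_i}\chi_p1_{K_T}]+G_i=\mathbf E[1_{H_i}\chi_p1_{K_{T\cap J}}]-\omega\sum_{j\in T\cap\mathcal N_i}q_i(y)\mathbf P(H_j^i)+O^*(\varepsilon_i),$$
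$$\mathbf E[Q_i\chi_p1_{K_T}]=\mathbf E[Q_i\chi_p1_{K_{T\cap J}}]-\omega\sum_{j\in T\cap\mathcal N_i}\mathbf E[Q_i1_{H_j}]+O^*(\varepsilon_i).$$
Subtracting and using (10) proves the lemma with $\chi_p$ in place of $\chi_{p,J}$.

(iii) By (7) and (8), w.o.p.
$$\chi_p-\chi_{p,J}=-(1-p)e^{-(1-p)\lambda}\Lambda_{\mathcal N_i}+O^*(\sigma\mu_i),\qquad\Lambda_{\mathcal N_i}\preceq\mu_i.$$
Now let $X^\perp=X-Zu_i$. When $|Z|\le L$, the indicator of $K_{T\cap J}$ takes the same value at $X$ and $X^\perp$ unless $|u_l'X^\perp-t_l|\le L|\rho_{il}|$ for some $l\in J$. That event is independent of $Z$ and has probability $\preceq\sum_lq_l|\rho_{il}|\preceq\sigma^2$. Finally,
$$\mathbf E\big[R_i\Lambda_{\mathcal N_i}1_{K_{T\cap J}}(X^\perp)\big]=0,$$
because $\Lambda_{\mathcal N_i}$ has degree at most $k$ in $Z$. So replacing $\chi_p$ by $\chi_{p,J}$ costs $O^*(\sigma q_i\mu_i)=O^*(\varepsilon_i)$. $\square$

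Let $\mathcal G=\int_W\int_0^1\sum_i\mathbf E_TG_i\,dp\,dy$, with $T$ random as in (9). This gain controls the clustering that appears in the error terms.

**Lemma 9.** $B\preceq\eta^{-1/4}\mathcal G+V$.

*Proof.* Pairs with $\rho_{ij}<-\rho_0$ are negatively correlated, so they contribute $O^*(\rho_0^{-2\kappa}V)=O^*(V)$ to $B$. For the other pairs put
$$B_i^+(y)=\mathbf P\Big(H_i(y)\cap\bigcup_{j\ne i,\ \rho_{ij}>\rho_0}H_j(y)\Big).$$
We claim that $B_i^+(y_0-L^{0.9})\preceq B_i^+(y)$ for $y\in W_*$. Let $s=L^{-0.1}$ and $\tilde X=\sqrt{1-s}\,X+\sqrt s\,G$, with $G$ an independent copy of $X$. If $X\in H_i^-\cap H_j^-$, then $\tilde X\in H_i(y)\cap H_j(y)$ as soon as $u_i'G$ and $u_j'G$ exceed $CL^{0.45}$. For $\rho_{ij}>0$ this has probability at least $\bar\Phi(CL^{0.45})^2=N^{-o(1)}$, which proves the claim.

Let $\nu^-=\sum_j1_{H_j^-}$ and $n_*=\lceil\eta^{-1/8}\rceil$. Among the indices counted by $\nu^-$, consider those whose correlation with another counted index exceeds $\rho_0$ in absolute value. Their expected number is $B$. By (4), each fixed factorial moment of the number of the remaining ones is $O^*(1)$. Hence $\mathbf P(\nu^->n_*)\le2B/n_*$, up to a negligible term.

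Now fix $y\in W_*$, so that $\chi_p(X^i)\ge e^{-3}$ w.o.p. Suppose that $X^i\in H_j$ for some $j\ne i$ with $\rho_{ij}>\rho_0$, that $X\notin H_j^-$, and that $\nu^-\le n_*$. With probability at least $p(1-p)^{n_*}$, the set $T$ contains $j$ and none of the indices counted by $\nu^-$. In that case all the indicator factors in $G_i$ equal $1$ w.o.p. Integrating in $p$ gives
$$B_i^+(y)\le Cn_*^2\int_0^1\mathbf E_TG_i\,dp+q_i(y)\sum_{j:\rho_{ij}>\rho_0}\mathbf P(H_j^-)+q_i(y)\,\mathbf P(\nu^->n_*).$$
Sum over $i$ and average over $W_*$. We get $B\preceq n_*^2\mathcal G+V+B/n_*$, and the last term is absorbed on the left. $\square$

**End of the proof.** Put
$$\mathcal E=\mathbf E(y_0-M)_++\mathcal G+\int_We^{-\lambda}\|\Lambda-\Lambda^\circ\|_2^2\,dy .$$
By (8), $\sum_i\varepsilon_i\preceq\sigma^2B+\eta V$. Apply (9) with $P=1$, then Lemma 8, then Lemma 7 with $u=u_i$ and $R=R_i$. This gives
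$$\int_W\big(\mathbf P(K)-\mathbf E\chi_0\big)dy\ge\mathcal G-O^*\big(\sqrt\eta\,B+\eta V+1/N\big).$$
Both $\Lambda$ and $\Lambda^\circ$ are within $1$ of $\lambda$ w.o.p. Expand $e^{-\Lambda}$ to second order around $\Lambda^\circ$. The linear term has mean zero given $|X|$, so by (5),
$$\mathbf E\chi_0\ge\mathbf Ee^{-\nu^\circ}+ce^{-\lambda}\|\Lambda-\Lambda^\circ\|_2^2-CN^{-4}.$$
Together with (6), these two inequalities yield
$$\mathcal E\preceq\sqrt\eta\,B+\eta V+1/N.$$

For $y\in W_*$, the component of $\Lambda$ of Hermite degree $2\kappa$ has squared norm $\sum_{i,j}b_{i,2\kappa}b_{j,2\kappa}\rho_{ij}^{2\kappa}\ge N^{-o(1)}V$. Its radial part has squared norm $O^*(d^{-\kappa})=O^*(1/N)$. Hence $V\preceq\mathcal E+1/N$. With Lemma 9 we obtain $\mathcal E\preceq\eta^{1/4}\mathcal E+1/N$. Recalling (3), we conclude that
$$\mathcal E\preceq\frac1N,\qquad V\preceq\frac1N,\qquad B\preceq\frac{\eta^{-1/4}}N,\qquad\|M-\bar M\|_1\preceq\frac1N.\tag{11}$$

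Now let $P$ have degree at most $r+2$ and $\|P\|_2\le1$. In (9), replace $\chi_p1_{K_T}$ by $\chi_{p,J}1_{K_{T\cap J}}$, where $J=I\setminus\mathcal N_i$. By (4), this changes the $i$-th term by $O^*(B_i+q_i\mu_i)$. Lemma 7, (8) and (11) then give
$$\int_W\big|\mathbf E[P1_K]-\mathbf E[P\chi_0]\big|\,dy\preceq\frac1{\sigma N}\le N^{-1/2}.$$
If $P^\circ=0$, then $|\mathbf E[P\chi_0]|\le Ce^{-\lambda}\|\Lambda-\Lambda^\circ\|_2$. If only $\mathbf EP=0$, the same bound holds with $\|\Lambda-\lambda\|_2$. By Cauchy–Schwarz in $y$, (5) and (11),
$$\mathbf E[PM]\preceq N^{-1/2}\ \text{ if }P^\circ=0,\qquad\mathbf E[PM]\preceq d^{-1/2}\ \text{ if }\mathbf EP=0.\tag{12}$$

The first estimate is the first assertion of the theorem. For the second assertion, let $A$ be symmetric with trace zero. By (2) and Gaussian integration by parts,
$$\mathrm{tr}\big(A\,\mathrm{Var}(\hat X^N)\big)=\mathbf E[X'A\nabla M]=\mathbf E[M\,X'AX].$$
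Apply (12) to $X'AX$, whose norm is $\sqrt2\|A\|_F$. $\square$

### A.2 Proof of Theorem 2

Let $M_*$ be the projection of $M-M^\circ$ on the polynomials of degree at most $r+2$. By (12), $\|M_*\|_2$ and $\|\nabla M_*\|_2$ are $O^*(N^{-1/2})$. Put $Z=\beta'X$ and
$$e(\beta)=\big\|\mathbf E[\nabla M_*|Z]\big\|_2+\mu(\beta)+\frac1N,\qquad\mu(\beta)=\sum_{j:|u_j'\beta|>\eta}q_j .$$
We show that $e_N=N^{o(1)}e$ has the required properties.

(i) *Size of $e$.* Cauchy–Schwarz for tensors gives $\sum_jq_j(u_j'\beta)^{2\kappa}\le V^{1/2}$. So $e(\beta)\preceq\eta^{-2\kappa}N^{-1/2}\le\eta N^{-1/2+\delta}$ for every $\beta$.

For the average, note that $\mu(\beta)=0$ outside a set of measure $2Ne^{-d\eta^2/2}$, which is negligible. If $F$ has pure Hermite degree $n\ge1$, then
$$\int\|\mathbf E[F|Z]\|_2^2\,d\beta=\int\mathbf E[Fh_n(\beta'X)]^2d\beta\le\|F\|_2^2/d.$$
Indeed, the kernel $(\beta'\tilde\beta)^n$ on the sphere has operator norm $1/d$ for $n=1$, and at most $1/d$ for $n\ge2$ by Schur's test. Since $\mathbf E\nabla M_*=\mathbf E\hat X^N=0$, we obtain $\int e^2d\beta\preceq1/(Nd)$.

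(ii) *High degrees.* Write $g(Z)=g_0(Z)+R$, where $g_0$ is the projection of $g$ on the polynomials of degree at most $r+1$. Then $\|R\|_2\le1$, and $R\preceq1$ w.o.p. Let $P$ be $1$, or $v'X$ for a unit vector $v\perp\beta$. By (11),
$$\mathbf E[MPR]=-\int_W\mathbf E[PR1_K]\,dy+O^*(1/N).$$
Deleting from $K$ the half-spaces with $|u_j'\beta|>\eta$ costs $O^*(\mu(\beta))$. Lemma 7, with $u=\beta$ and $p=1$, bounds what remains by $O^*(1/N)$. Thus $\mathbf E[MPR]\preceq e(\beta)$.

(iii) *The component orthogonal to $\beta$.* Let $v\perp\beta$ be a unit vector. Integration by parts gives $\mathbf E[v'\hat X^Ng(Z)]=\mathbf E[M\,v'X\,g(Z)]$. The radial function $M^\circ$ contributes nothing, by reflection in $v^\perp$. By (ii) and a second integration by parts,
$$\mathbf E[v'\hat X^Ng(Z)]=\mathbf E[v'\nabla M_*\,g_0(Z)]+O^*(e(\beta))\preceq e(\beta).$$

(iv) *The component along $\beta$.* The function $\psi(z)=\mathbf E[M|Z=z]$ is convex, with derivative $\dot\psi(z)=\mathbf E[\beta'\hat X^N|Z=z]$. Put
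$$\Delta(z)=\psi(z)-\mathbf EM-c_N(z^2-1)/2.$$
We have $\mathbf E[M^\circ Z]=0$ and $\mathbf E[M^\circ(Z^2-1)]=c_N$. For $3\le n\le r+1$, the second estimate in (12) gives
$$\mathbf E[M^\circ h_n(Z)]=\mathbf E[M\,h_n(Z)^\circ]\preceq d^{-3/2}.$$
The Gaussian Poincaré inequality gives $\|\mathbf E[M_*|Z]\|_2\le e(\beta)$. Applying (ii) to the sign of $\Delta$, we find $\mathbf E|\Delta(Z)|\preceq e(\beta)+d^{-3/2}$.

By convexity, $\dot\psi(z)$ lies between the two difference quotients of step $1/L$. Hence
$$|\dot\psi(z)-c_Nz|\le\frac{c_N}{2L}+L\big(|\Delta(z-1/L)|+|\Delta(z)|+|\Delta(z+1/L)|\big).$$
On $[-L,L]$, a shift by $1/L$ changes the Gaussian density by a bounded factor. Since $c_N\le2L/d$, integration gives
$$\mathbf E|\dot\psi(Z)-c_NZ|\le2/d+O^*(e(\beta)).$$
Together with (iii), this is the stated decomposition. $\square$

### A.3 Proof of Theorem 3

Let $p_h=\mathbf P(\hat Y=h)$ and $g_h(z)=\mathbf P(\hat Y=h\mid\beta'X=z)$. By (1) and $\mathbf E\hat X^N=0$, we have $\hat\Gamma_N=AA'$, where $A$ has columns $p_h^{-1/2}\mathbf E[\hat X^Ng_h(\beta'X)]$. Assumption $(\mathcal A_3)$ gives
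$$\sum_hp_h^{-1}\le\tau^{-2},\qquad\sum_hp_h^{-1}\mathbf E[\beta'X\,g_h(\beta'X)]^2\ge\tau.$$
By Theorem 2, $A=\beta a'+A_0$, where $\|A_0\|_F\le e_N(\beta)/\tau$ and, for large $d$,
$$|a|\ge c_N\sqrt\tau-\frac2{\tau d}\ge\frac1d.$$

Let $s$ be the largest singular value of $A$. Then $s\ge|a|-\|A_0\|_F$, and $s\beta_N=Ax$ for a unit vector $x$. If $\|A_0\|_F\le|a|/2$, the component of $\beta_N$ orthogonal to $\beta$ therefore has norm at most $2\|A_0\|_F/|a|$. In the other case this bound is trivial. Hence $|\beta_N-\beta|\le C\,d\,e_N(\beta)$, and both assertions follow from Theorem 2. $\square$

### A.4 Proof of Theorem 4

The argument is a short form of that of Azaïs et al. (2012). Let $U=\widehat{\beta_N'X}^m$ and $F(z)=\mathbf E\phi(f(z,\epsilon))$. Then $\mathbf E[\phi(Y)|X]=F(\beta'X)$, and $F$ is $[\phi]_{Lip}[f]_{Lip}$-Lipschitz. Conditional expectation given $U$ is an orthogonal projection, so the forecast error is at most
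$$\|F(\beta'X)-F(U)\|_2+\|\phi(Y)-\phi(\hat Y^m)\|_2\le[\phi]_{Lip}\Big([f]_{Lip}\big(|\beta-\beta_N|+\|\beta_N'X-U\|_2\big)+\|Y-\hat Y^m\|_2\Big).$$
By Pierce's lemma (Graf and Luschgy, 2000), the optimal quadratic $m$-point error of a real variable $\xi$ is at most $C\|\xi\|_3/m$. Apply this to $\beta_N'X$ and $Y$, and conclude with Theorem 3. $\square$

## Bibliography

- Azaïs, R., Gégout-Petit, A. and Saracco, J. (2012). Optimal quantization applied to sliced inverse regression. *J. Statist. Plann. Inference* 142. arXiv:1101.2121.
- Barbour, A. D., Holst, L. and Janson, S. (1992). *Poisson Approximation*. Oxford University Press.
- Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.
- Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- Charlier, I., Paindaveine, D. and Saracco, J. (2015). Conditional quantile estimation through optimal quantization. *J. Statist. Plann. Inference* 156.
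- Cohn, H. and Kumar, A. (2007). Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.* 20.
- Duan, N. and Li, K.-C. (1991). Slicing regression: a link-free regression method. *Ann. Statist.* 19.
- Gou, Y. and Long, C. (2026). The optimal three-point quantizer of the standard Gaussian. arXiv:2611.36858.
- Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.
- Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* 21.
- Hoehner, S. and Kur, G. (2025). On the optimality of random partial sphere coverings in high dimensions. arXiv:2501.10607.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kipnis, A. and Reeves, G. (2021). Gaussian approximation of quantization error for estimation from compressed data. *IEEE Trans. Inform. Theory* 67.
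- Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86.
- Mulgund, A. (2026). Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.
- Nakamura, S. and Tsuji, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.
- Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.
- Szarek, S. and Werner, E. (1999). A nonsymmetric correlation inequality for Gaussian measure. *J. Multivariate Anal.* 68.
- Tarpey, T., Li, L. and Flury, B. (1995). Principal points and self-consistent points of elliptical distributions. *Ann. Statist.* 23.
- Weissman, T. and Ordentlich, E. (2005). The empirical distribution of rate-constrained source codes. *IEEE Trans. Inform. Theory* 51.
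- Zamir, R. and Feder, M. (1996). On lattice quantization noise. *IEEE Trans. Inform. Theory* 42.
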